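# The Query Complexity of Breaking the Circular Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded low-rank perturbation that is independent of an i.i.d. matrix does not change its limiting empirical spectral distribution (ESD). We determine what happens when the perturbation is computed from the matrix. Let $G$ be a $d\times d$ complex Ginibre matrix. An adaptive algorithm uses $(\alpha+o(1))d$ exact products with $G$ or $G^*$ and outputs a matrix $C$ with bounded operator norm and $\|C\|_F=o(\sqrt d)$. We prove that the attainable limits of the ESD of $G+C$ are exactly the compactly supported probability measures that (i) have logarithmic potential at most that of the circular law, and (ii) dominate the circular law on the disk $|z|^2<1-\alpha$.

Each such law is attained by the Arnoldi method, without the adjoint, using a perturbation of rank at most two and norm at most two. The lower bound rests on a theorem about all approximately invariant subspaces of a complex Ginibre matrix.

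## 1. Introduction

The eigenvalues of a large normalized matrix with i.i.d. entries spread uniformly over the unit disk [22, 23]. This circular law survives deterministic perturbations of bounded rank and norm, although outliers may appear [21, 23]. Chen and Zhang [6] treated random perturbations that are *independent* of the matrix. They used this model to bound from below the number of matrix–vector products needed to find the top eigenvector.

We remove the independence and use the query model to measure the dependence. This is the situation in feedback control, where a perturbation is designed after probing the system. We ask which spectra can be produced, and how many products each one costs. For the complex Ginibre ensemble we answer both questions, with the exact leading constant.

**Article Structure.** Section 2 states our results on random matrices. Section 3 gives the main theorem and proves its lower bound, and Section 4 proves the matching upper bound. The two longer proofs are in Section 5. Section 6 concludes, and the appendix contains two technical lemmas.

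### 1.1 Properties of Ginibre Matrices with Dependent Perturbations

Call a perturbation *negligible* if its operator norm is bounded and its Frobenius norm is $o(\sqrt d)$. This covers bounded perturbations of rank $o(d)$ and perturbations of vanishing norm. Our random matrix results are as follows.

1. **Protected spectrum.** If a negligible perturbation of a complex Ginibre matrix is independent of one block of that matrix, it can only remove spectrum carried by approximately invariant subspaces that avoid the block.
2. **Approximately invariant subspaces.** Deflating any approximately invariant subspace of a complex Ginibre matrix destroys the density of small singular values at almost every point of the spectrum it carries.
3. **Rank-one placement.** If the eigenvalues of a matrix are polynomially separated and follow the circular law at a polynomial rate, a rank-one perturbation of norm at most $\pi/2$ can produce any law with smaller potential. No bound on eigenvector conditioning is needed.

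### 1.2 Application: A Sharp Query Bound

Let $\mu$ be the circular law and $U_\nu(z)=\int\log|z-w|\,d\nu(w)$.

**Theorem 1.1** (Main theorem, informally). *Let $G$ be complex Ginibre. A negligible $C$ with $\mathrm{ESD}(G+C)\to\nu$ exists if and only if $\nu$ is compactly supported and $U_\nu\le U_\mu$. Computing one takes $(1-\rho^2+o(1))d$ exact matrix–vector products, where $\rho\le1$ is the largest radius such that $\nu\ge\mu$ on $|z|<\rho$. The count is the same whether or not products with $G^*$ are allowed.*

Thus the circular law can only be eroded from the outside, at one eigenvalue per query. Emptying any fixed disk around the origin costs $(1-o(1))d$ queries.

**Comparison with the Hermitian Case.** By the Hoffman–Wielandt inequality, a negligible Hermitian perturbation never changes the limiting ESD of a Hermitian matrix, however it is chosen. The question is therefore specific to non-Hermitian matrices.

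**Techniques.** The adjoint is the main difficulty. With it, an algorithm can find an approximate eigenvector at any point of the disk, using a number of products that depends only on the accuracy. We therefore work with invariant subspaces instead of vectors. We show that for $|z|^2<1-\alpha$ the small singular vectors of $z-G$ keep positive weight outside the span of the queries. Result 2 then forbids an approximately invariant subspace of that span from carrying spectrum in this disk, and Result 1 completes the lower bound. For the upper bound we apply Result 3, in a version for annuli, to the Arnoldi matrix.

**Related Work.** Query lower bounds for eigenvectors and linear systems appear in [1, 5, 6, 7, 18]. We use the Gaussian conditioning common to [1, 6, 18]. Independent noise drives the ESD toward the Brown measure [9, 19], and low-rank stability under singular value bounds is studied in [16]. Han and Song [11] obtain different radial laws by changing one block of a variance profile.

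We use the following earlier ideas:

- the Kalman decomposition [13];
- the triangular models of Dykema and Haagerup [8] and the Schur recursion of Chalker and Mehlig [4];
- the link between entropy and Brown measure in Śniady [20];
- the potential theory of Ritz values [14];
- the extremal vector from Ortega-Moreno's proof of the complex plank theorem [15].

### 1.3 Notation

We write $\|\cdot\|$ for the operator norm, $\tau=\frac1d\operatorname{tr}$, $|A|=(A^*A)^{1/2}$ and $\|A\|_\tau^2=\tau|A|^2$. For a square matrix $A$ of size at most $d$, put $\mu_A=\frac1d\sum_\lambda\delta_\lambda$, summed over its eigenvalues. A *Ginibre matrix* has i.i.d. $\mathcal{CN}(0,1/d)$ entries. The restriction of $\mu$ to $a\le|z|\le b$ is $\mu_{[a,b]}$.

The relation $\nu\ge\sigma$ is inequality of measures. For compactly supported measures of equal mass, $\nu\preceq\sigma$ means $U_\nu\le U_\sigma$ on $\mathbb C$. In that case, if $\sigma$ is supported in $|z|\le t$, the maximum principle at infinity gives $U_\nu=U_\sigma$ on $|z|>t$. Hence $\nu$ is supported in $|z|\le t$ as well.

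## 2. Ginibre Matrices with Dependent Perturbations

**Definition 2.1.** Random matrices $C_d$ are *negligible* if $\|C_d\|$ is bounded by a constant and $\|C_d\|_\tau\to0$ in probability.

To handle approximate invariance, fix a free ultrafilter on the dimensions. Let $\mathcal M$ be the algebra of norm-bounded matrix sequences, modulo those with $\|\cdot\|_\tau\to0$ along the ultrafilter. It is a finite von Neumann algebra with trace $\tau$, and its projections lift to sequences of projections. Write $p^\perp=1-p$. A projection $p$ is *$x$-invariant* if $p^\perp xp=0$. The *Brown measure* of $x$ is the measure with potential $\tau\log|z-x|$.

Almost surely, Ginibre matrices $G_d$ represent a *circular element* $c$. We need the following standard facts [2]. The element $c$ has norm 2 and Brown measure $\mu$, and

$$v_\eta(z):=\tau\,\eta(|z-c|^2+\eta^2)^{-1}\le1,\qquad \lim_{\eta\downarrow0}v_\eta(z)^2=(1-|z|^2)_+ .\tag{2.1}$$

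In particular,

$$\tau\,\mathbf 1_{[0,x]}(|z-c|)\le2x\qquad(z\in\mathbb C,\ x>0).\tag{2.2}$$

For a projection $e$, let $c_e=ece\in e\mathcal Me$, and let $\mu^e$ be its Brown measure, normalized to mass $\tau(e)$. Brown measure is additive along invariant projections [3, 10]. For example, $\mu=\mu^p+\mu^{p^\perp}$ if $p$ is $c$-invariant.

**Theorem 2.1** (Protected spectrum). *Let $A_d$ be a bounded sequence representing a circular element $c$, with $\mu_{A_d}\to\nu$. Let projections $Q_d,Q_d'$ represent $q,q'$, and suppose that*

$$\sup_d\int_{|z|<2}\tau\big|Q_d(z-A_d)^{-1}Q_d'\big|^{1/4}\,d^2z<\infty .\tag{2.3}$$

*Then there are $c$-invariant projections $p\le p'$ with $qp=0$ and $q'\le p'$ such that*

$$\nu\ge\mu-\mu^p-\mu^{1-p'}.$$

The next theorem uses the Gaussian law itself, and not only its limit $c$.

**Theorem 2.2** (Approximately invariant subspaces). *Almost every sequence of complex Ginibre matrices has the following property. For every free ultrafilter and every $c$-invariant projection $p\in\mathcal M$,*

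$$\lim_{\eta\downarrow0}\tau\,\eta\big(|z-c_{p^\perp}|^2+\eta^2\big)^{-1}=0\qquad\text{for }\mu^p\text{-almost every }z,$$

*where the inverse is taken in $p^\perp\mathcal Mp^\perp$.*

**Definition 2.2.** Let $\sigma$ have bounded density and compact support. Finite sets $\Lambda_d\subset\{|z|\le2\}$ form a *sample* of $\sigma$ if, for some $K\ge1$, $\beta>0$ and all large $d$:

- distinct points are at least $d^{-K}$ apart;
- $\big|\,|\Lambda_d\cap R|/d-\sigma(R)\big|\le d^{-\beta}$ for every axis-parallel rectangle $R$.

**Theorem 2.3** (Rank-one placement). *Let $0\le a<t<1$, and let $\sigma\preceq\mu_{[a,t]}$ have bounded density. Suppose the spectra of matrices $H_d$, of size at most $d$, contain a sample of $\mu_{[a,1]}$. Then for large $d$ there are rank-one complex matrices $E_d$ with $\|E_d\|\le\pi/2$ such that the spectra of $H_d+E_d$ contain a sample of $\sigma$.*

Theorems 2.2 and 2.3 are proved in Section 5.

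### 2.1 Proof of Theorem 2.1

Let $o$ project onto $\bigcap_{j\ge0}\ker(qc^j)$, and let $p'$ project onto the closed span of the ranges of $c^jq'$, $j\ge0$. Both are invariant. Put $p=o\wedge p'$ and $e=p'-p$. Since $\mu=\mu^p+\mu^e+\mu^{1-p'}$, we must prove $\nu\ge\mu^e$.

Fix $\epsilon>0$ and put $\Xi(F)=\frac12\tau\log(1+|F|^2/\epsilon)$. Suppose $F-F'$ is the sum of an operator of norm $O(\delta)$ and one of normalized rank $O(\delta)$. Truncating the logarithm and using interlacing gives

$$|\Xi(F)-\Xi(F')|\le o_{\delta\to0}(1)\big(1+\tau|F|^{1/4}+\tau|F'|^{1/4}\big).\tag{2.4}$$

By (2.2), $(z-c)^{-1}$ exists as an operator affiliated with $\mathcal M$, and $\tau|(z-c)^{-1}|^{1/4}$ is bounded in $z$. Call a family $F(z)$ *good* if $\Delta\big(U_\nu+\Xi(F)\big)\ge0$ on $|z|<2$ as a distribution.

**Step 1.** Let $a=\sum_{j\le L}x_jqc^j$ and $b=\sum_{j\le L}c^jq'y_j$, with $x_j,y_j\in\mathcal M$. We claim that $a(z-c)^{-1}b$ is good.

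Lift $a,b$ using $A_d,Q_d,Q_d'$, and put $F_d=a_d(z-A_d)^{-1}b_d$. Each minor of $F_d$, multiplied by $\det(z-A_d)$, is a bordered determinant and hence a polynomial in $z$. By Cauchy–Binet, $d\,(U_{\mu_{A_d}}+\Xi(F_d))$ is the logarithm of the norm of a polynomial vector. It is therefore subharmonic.

The matrix $A^j(z-A)^{-1}A^k-z^{j+k}(z-A)^{-1}$ is a polynomial in $z$ and $A$. Since $\tau|\cdot|^{1/4}$ is subadditive, $F_d$ inherits the bound (2.3).

Now replace $(z-A_d)^{-1}$ by $(|z-A_d|^2+\delta^4)^{-1}(z-A_d)^*$, and do the same for $c$. By (2.2) and (2.4), the change in $\Xi$ tends to zero in $L^1(|z|<2)$ as $d\to\infty$ and then $\delta\to0$. For fixed $\delta$ the regularized functions are equicontinuous in $z$, so they converge uniformly along the ultrafilter. This proves the claim.

**Step 2.** The elements $a$ of Step 1 form a left ideal. This ideal contains $h_L=\sum_{j\le L}c^{*j}qc^j$, and hence the projections $\mathbf 1_{[\kappa,\infty)}(h_L)$ for $\kappa>0$. These lie under $o^\perp$ and approximate it in trace. Likewise, the elements $b$ include projections under $p'$ that approximate it in trace. By (2.4), for each $x\in\mathcal M$ the family

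$$x\,o^\perp(z-c)^{-1}p'=x\,o^\perp e\,(z-c_e)^{-1}$$

is good.

Since $o\wedge e=0$, the operator $o^\perp e$ is injective on the range of $e$. We can thus choose $x$ so that $xo^\perp e$ is a subprojection of $e$ with trace arbitrarily close to $\tau(e)$. By (2.4) again, $(z-c_e)^{-1}$ is good.

Finally, $\Xi((z-c_e)^{-1})+\frac12\tau(e)\log\epsilon\to-U_{\mu^e}$ uniformly on $|z|<2$ as $\epsilon\downarrow0$. Hence $\Delta(U_\nu-U_{\mu^e})\ge0$ there, which gives $\nu\ge\mu^e$. ∎

## 3. Application: Query Lower Bounds

### 3.1 The Setting and the Main Theorem

**Query model.** At each step a randomized adaptive algorithm chooses a vector in $\mathbb C^d$ and receives its exact product with $G$ (a right query) or with $G^*$ (a left query). Each product counts as one query, and other computation is free. The algorithm is *one-sided* if it makes only right queries.

**Theorem 3.1** (Main theorem). *Let $G$ be a complex Ginibre matrix, $\alpha\in[0,1]$, and $\nu$ a probability measure on $\mathbb C$. The following are equivalent.*

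1. *Some algorithm with at most $(\alpha+o(1))d$ queries outputs a negligible $C$ with $\mu_{G+C}\to\nu$ weakly in probability.*
2. *Some one-sided algorithm does so, with the same query bound, $\operatorname{rank}C\le2$ and $\|C\|\le2$.*
3. *$\nu\preceq\mu$, and $\nu\ge\mu$ on $D_\alpha:=\{|z|^2<1-\alpha\}$.*

Clearly 2 implies 1. This section proves that 1 implies 3, and Section 4 proves that 3 implies 2.

### 3.2 Observations

By Gram–Schmidt we may take the right queries to be orthonormal, and likewise the left queries. Let $Q_t$ and $Q_t'$ project onto the orthogonal complements of the right and left queries made by time $t$. Let $Q,Q'$ be their final values.

**Observation 3.1.** Given the history, $G-Q_t'GQ_t$ is known, and $Q_t'GQ_t$ has the law of $Q_t'\tilde GQ_t$ for an independent Ginibre matrix $\tilde G$.

This follows by induction. A right query $v$ reveals the column $f=Q_t'Gv$ of the unexplored block and removes $fv^*$ from that block. A left query $y$ reveals $g=Q_tG^*y$ and removes $yg^*$. The rest of the block is independent of what was revealed.

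### 3.3 Estimation

**Lemma 3.1.** *Fix $z$ and $\eta>0$, and let $R=\eta(|z-G|^2+\eta^2)^{-1}$. After at most $(\alpha+o(1))d$ queries,*

$$v_\eta(z)\,\tau(QR)\ge v_\eta(z)^2-\alpha-o(1)\quad\text{in probability}.$$

*The same holds with $(Q',\bar z-G^*)$ in place of $(Q,z-G)$.*

*Proof.* Put $X=z-G$ and $\Gamma=X^*(XX^*+\eta^2)^{-1}$. After the algorithm stops, make extra right queries along an orthonormal basis of the range of $Q$. Then $G=\sum fv^*+\sum yg^*$, so

$$-\operatorname{tr}(\Gamma G)=-\sum v^*\Gamma f-\sum\overline{y^*\Gamma^*g}.\tag{3.1}$$

Consider a right query. Write $m=Xv=m_0-f$, where $m_0$ is already known, and let $N=(XX^*-mm^*+\eta^2)^{-1}$. The Sherman–Morrison formula gives

$$-v^*\Gamma f=\frac{-m^*Nf}{1+m^*Nm},\qquad \eta\,v^*Rv=\frac1{1+m^*Nm}.$$

Given the history, $f$ is independent of $N$. Put $a=\tau(Q_t'N)$. With errors $O(d^{-1/2})$ in $L^1$, we have $-m^*Nf=a$ and $m^*Nm\ge a$.

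Up to such errors, $-v^*\Gamma f$ is therefore at most 1, and it equals $\eta a\,v^*Rv$. Moreover $\eta a\le\tau(R)+O(1/d)$, with equality up to $O(1/d)$ when $Q_t'=I$. Left queries are symmetric.

In (3.1), bound each of the algorithm's own terms by 1 and each extra term by $\tau(R)\,v^*Rv$. This gives

$$-\operatorname{Re}\tau(\Gamma G)\le\alpha+\tau(R)\,\tau(QR)+o(1).$$

Applied to the algorithm that makes no queries, the same computation gives $-\tau(\Gamma G)=\tau(R)^2+o(1)$. Since $\tau(R)\to v_\eta(z)$, the lemma follows. ∎

### 3.4 Reduction

Assume statement 1 and put $A=G+C$. By Observation 3.1 and Lemma A.2, the integral in (2.3) has bounded expectation.

Pass to a subsequence along which all the convergences in probability hold almost surely, including Lemma 3.1 for rational $z,\eta$. By Fatou's lemma, we can fix a realization and a further subsequence along which (2.3) holds. We may also require that Theorem 2.2 holds for both $G$ and $G^*$. Choose an ultrafilter supported on this subsequence. Then $A$ and $G$ represent the same element $c$. By continuity, Lemma 3.1 holds in $\mathcal M$ for all $z$ and $\eta>0$.

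**Proposition 3.1.** *If $p$ is $c$-invariant and $qp=0$, then $\mu^p(D_\alpha)=0$. The same holds if $p$ is $c^*$-invariant and $q'p=0$.*

*Proof.* Invariance gives $|z-c|^2\ge(z-c)^*p^\perp(z-c)=|z-c_{p^\perp}|^2$. Also $q\le p^\perp$. For $z\in D_\alpha$ and small $\eta$, Lemma 3.1 and (2.1) yield

$$\tau\,\eta(|z-c_{p^\perp}|^2+\eta^2)^{-1}\ge\tau\big(q\,\eta(|z-c|^2+\eta^2)^{-1}\big)\ge v_\eta(z)^2-\alpha .$$

The right side tends to $1-|z|^2-\alpha>0$. Theorem 2.2 now gives $\mu^p(D_\alpha)=0$. For the second statement, use $c^*$. ∎

*Proof that 1 implies 3.* Apply the proposition to the projections $p$ and $1-p'$ of Theorem 2.1. This gives $\nu\ge\mu$ on $D_\alpha$. Next,

$$U_{\mu_A}(z)\le\tfrac12\tau\log(|z-A|^2+\eta^2).$$

Letting $d\to\infty$ and then $\eta\downarrow0$ gives $U_\nu\le U_\mu$ almost everywhere. Both functions are subharmonic, so the inequality holds everywhere. ∎

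### 3.5 Paired Queries and Invariant Subspaces

In the two-side model of [6], one round returns both $Gv$ and $G^*v$.

**Corollary 3.1.** *Let $G$ be complex Ginibre. If a negligible $C$ computed in $(\alpha+o(1))d$ such rounds satisfies $\mu_{G+C}\to\nu$ in probability, then $\sup_B|\nu(B)-\mu(B)|\le\alpha$. This bound is attained.*

*Proof.* Here $q=q'$. The projections $p$ and $1-p'$ of Theorem 2.1 are orthogonal to each other and lie under $q^\perp$. Their traces therefore sum to at most $\alpha$. Example 1 below gives equality. ∎

**Corollary 3.2.** *Let $G$ be complex Ginibre. Let $B$ be a Borel set with $\mu(\partial B)=0$ such that both $B$ and its complement meet $D_\alpha$ in positive area. Let $P_B$ project orthogonally onto the span of the eigenvectors with eigenvalue in $B$. No algorithm with $(\alpha+o(1))d$ queries outputs an orthogonal projection $P$ with $\|P-P_B\|_\tau\to0$ in probability.*

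*Proof.* Such a $P$ would satisfy $\mathbb E\|P^\perp GP\|_\tau^2\to0$. By Observation 3.1, this expectation is at least $\mathbb E[\tau(P^\perp Q')\tau(PQ)]$. In the setting of Section 3.4, $P$ thus represents an invariant $p$ with $qp=0$ or $q'p^\perp=0$.

The potential inequality above, applied to the two diagonal blocks of $G$ determined by $P_B$, gives $\mu|_B\preceq\mu^p$ and $\mu|_{B^c}\preceq\mu^{p^\perp}$. Both pairs sum to $\mu$, so both relations are equalities. This contradicts Proposition 3.1. ∎

For example, approximating the invariant subspace of the left half-plane in this sense takes $(1-o(1))d$ queries.

## 4. Upper Bounds: the Arnoldi Method

Run $T<d$ Arnoldi steps from a fixed unit vector $v_1$. This gives orthonormal columns $V=[v_1,\dots,v_T]$ and a known Hessenberg matrix $H$, with subdiagonal $h_1,\dots,h_{T-1}$, such that

$$GV=VH+h_Tv_{T+1}e_T^* .$$

By Observation 3.1, the variables $dh_j^2$ are independent with laws $\mathrm{Gamma}(d-j)$. The compression of $G$ to the orthogonal complement of the range of $V$ has i.i.d. $\mathcal{CN}(0,1/d)$ entries.

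**Lemma 4.1.** *Let $0<b<a<1$ and $T=\lfloor(1-b^2)d\rfloor$. With probability tending to one, the spectrum of $H$ contains a sample of $\mu_{[a,1]}$, with deterministic exponents.*

*Proof.* Put $\sigma=\mu_{[b,1]}$ and $\chi(z)=\det(z-H)$. The Arnoldi recurrence gives, with high probability,

$$\|\chi(G)v_1\|=h_1\cdots h_T=\exp\big(dU_\sigma(0)+O(d^{2/3})\big).$$

By unitary invariance, with high probability every unit left eigenvector $\ell$ of $G$ has $|\ell^*v_1|\ge d^{-2}$. Hence $|\chi(\lambda)|\le d^2h_1\cdots h_T$ at every eigenvalue $\lambda$ of $G$.

Let $S$ consist of the $T$ eigenvalues of largest modulus, and let $P(z)=\prod_{\lambda\in S}(z-\lambda)$. By Lemma A.1, $S$ is a $d^{-2}$-separated sample of $\sigma$, and for some $\beta>0$,

$$\frac{\chi(z)}{P(z)}=1+\sum_{\lambda\in S}\frac{c_\lambda}{z-\lambda},\qquad \log|c_\lambda|\le d\big(U_\sigma(0)-U_\sigma(\lambda)\big)+O(d^{1-\beta}).$$

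The radial function $U_\sigma$ is constant up to radius $b$ and strictly increasing afterwards. Fix $b<b'<a$. The residues with $|\lambda|>b'$ are $e^{-\Omega(d)}$. Let $F$ be the function obtained by deleting their terms.

We have $F(\infty)=1$, and $|F|\le e^{O(d^{1-\beta})}$ outside any fixed centered disk of radius greater than $b'$. Jensen's formula bounds the number of zeros outside such a disk by $O(d^{1-\beta})$. Divide out these zeros and apply Harnack's inequality. This gives $|F(z)|\ge e^{-o(d)}$ whenever $|z|\ge(a+b')/2$ and $z$ is at least $d^{-3}$ from the zeros.

For all but $O(d^{1-\beta})$ of the $\lambda\in S$ with $|\lambda|\ge a$, there is no zero of $F$ within $d^{-2}/2$ of $\lambda$. For such $\lambda$, Rouché's theorem applied to $\chi$ and $FP$ gives a zero of $\chi$ within $d^{-2}/4$ of $\lambda$. These zeros form the required sample. ∎

*Proof that 3 implies 2 in Theorem 3.1.* If $\alpha=0$, take $C=0$. Otherwise let $\psi=U_\mu-U_\nu$. It is nonnegative, integrable, and zero outside the unit disk. Its Laplacian satisfies $\Delta\psi\le2$ everywhere and $\Delta\psi\le0$ on $D_\alpha$.

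Replace $\psi$ by $s^2\psi(z/s)$, with $s<1$, and mollify. We obtain a smooth $\tilde\psi\ge0$ supported in $|z|\le t<1$, with $\Delta\tilde\psi\le2$ everywhere and $\Delta\tilde\psi\le0$ on $|z|<a$. We can make $\tilde\psi$ arbitrarily close to $\psi$ in $L^1$, and $(t,a)$ arbitrarily close to $(1,\sqrt{1-\alpha})$. The measure

$$\sigma=\mu_{[a,t]}-\tfrac1{2\pi}\Delta\tilde\psi$$

is nonnegative, has bounded density, and satisfies $\sigma\preceq\mu_{[a,t]}$.

Suppose $\alpha<1$. Take $b$ slightly below $a$ and run $T=\lfloor(1-b^2)d\rfloor$ steps. Lemma 4.1 and Theorem 2.3 give a rank-one $E$, depending only on $H$, for which the spectrum of $H+E$ contains a sample of $\sigma$. Output

$$C=VEV^*-h_Tv_{T+1}v_T^* .$$

Its rank is at most two, and $\|C\|^2\le\pi^2/4+h_T^2\le4$ with high probability. If any of these events fails, output zero.

The matrix $G+C$ is block triangular. One diagonal block is $H+E$. The other is the unexplored Gaussian block, whose spectral measure tends to $\mu_{[0,b]}$. So $\mu_{G+C}$ is asymptotically $\sigma+\mu_{[0,b]}$, plus a measure of mass $1-t^2+a^2-b^2$.

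As the approximation improves, this mass tends to zero, $\sigma+\mu_{[0,b]}\to\nu$, and $1-b^2\to\alpha$. A diagonal argument finishes the proof. If $\alpha=1$, read $G$ with $d$ queries and apply Theorem 2.3 to $H=G$ with $a=0$. ∎

**Remark 4.1.** The last case does not need Gaussian entries. Let $W$ have real i.i.d. entries with mean zero, variance one and finite fourth moment. The circular law for $W/\sqrt d$ holds at a polynomial rate on rectangles [22]. By a theorem of Ge [24, Theorem 1.7], its eigenvalues are $d^{-6}$-separated with probability tending to one. Hence every $\nu\preceq\mu$ is the limiting ESD of $W/\sqrt d$ plus a dependent complex rank-one perturbation of norm at most $\pi/2$.

### 4.1 Examples

The costs below are exact up to $o(d)$.

**Example 1 (collapsing the rim).** The law $\alpha\delta_0+\mu_{[0,\sqrt{1-\alpha}]}$ costs $\alpha d$ queries.

**Example 2 (shrinking the disk).** The uniform law on $|z|\le t<1$ costs $(1-t^2)d$ queries.

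**Example 3 (an interior hole).** Moving the mass of a disk $\{|z-z_0|<r\}\subset\{|z|<1\}$ to its center costs $\big(1-(|z_0|-r)_+^2\big)d$ queries, although only $r^2d$ eigenvalues move.

## 5. Missing Proofs

### 5.1 Proof of Theorem 2.2

We prove an inequality for exact invariant subspaces that fails with probability $e^{-\Omega(d^2)}$. We then show that an approximately invariant subspace can be made exact at entropy cost $o(d^2)$.

For $z\in\mathbb C$, $\eta,\epsilon>0$ and $0\le s\le1$, put

$$N(A)=\tau\,\eta^2(|z-A|^2+\eta^2)^{-1},$$

$$\Phi_s(\sigma)=\int\Big(2-\frac{|z-w|}\epsilon\Big)_+d\sigma(w)+\eta^2\exp\Big((1+s^2)\int\frac{d\sigma(w)}{\max(|z-w|,\epsilon)^2}\Big).$$

For $\delta>0$, let $\mathcal B$ be the set of $d\times d$ matrices having an invariant subspace such that the compression $A$ to its orthogonal complement satisfies $N(A)>\Phi_s(\mu_A)+\delta$.

**Step 1: exact subspaces.** Let $Z$ be an independent Ginibre matrix. Condition on the eigenvalues of $G+sZ$, which are distinct. There are $2^d$ invariant subspaces. For each, the Schur decomposition [12] shows that $A$ is unitarily equivalent in law to $D+W$. Here $D$ is diagonal and holds the remaining eigenvalues, while $W$ is strictly upper triangular with i.i.d. $\mathcal{CN}(0,(1+s^2)/d)$ entries.

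Replace each diagonal entry within $\epsilon$ of $z$ by $z+\epsilon$. By interlacing, this changes $N$ by at most the first term of $\Phi_s$.

Let $dx_k$ be the expected squared Frobenius norm of the resolvent at $z$ of the leading $k\times k$ block of the modified matrix. Block inversion gives

$$x_{k+1}=x_k+\frac{1+(1+s^2)x_k}{d\max(|z-\lambda_{k+1}|,\epsilon)^2}.$$

Iterating, the conditional expectation of $N(A)$ is at most $\Phi_s(\mu_A)$.

The function $N$ is $(\eta\sqrt d)^{-1}$-Lipschitz in Frobenius norm. Gaussian concentration therefore gives $\mathbb P(G+sZ\in\mathcal B)\le2^de^{-\delta^2\eta^2d^2/2}$. By Markov's inequality and Borel–Cantelli, almost every sequence $G_d$ satisfies, for all rational parameters and all large $d$,

$$\mathbb P_Z(G+sZ\in\mathcal B)\le e^{-\delta^2\eta^2d^2/4}.\tag{5.1}$$

Fix such a sequence, representing a circular element and with $\|G_d\|\le3$ eventually. From now on, only $Z$ is random.

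**Step 2: making the subspace exact.** Let $p$ be invariant with $0<\tau(p)<1$, the other cases being trivial. Write $c_1=c_p$ and $c_2=c_{p^\perp}$, with Brown measures $\mu_1,\mu_2$. Lift $p$ and write $G$ and $Z$ in the corresponding $2\times2$ blocks. Then $\|G_{21}\|_\tau\to0$. Let $o_*(1)$ denote a quantity that vanishes as $d\to\infty$ along the ultrafilter and then $s\downarrow0$.

Let $\mathsf S(X)=XG_{11}-G_{22}X$. Form $\mathsf S_s$ by raising every singular value of $\mathsf S$ below $s^{1/3}$ to $s^{1/3}$. Put $X=s\,\mathsf S_s^{-1}Z_{21}$, and define $M$ by

$$M_{ij}=G_{ij}+sZ_{ij}\quad(ij\ne21),\qquad M_{21}=XM_{11}-M_{22}X+XM_{12}X .$$

The graph of $X$ is exactly $M$-invariant. The restriction and the quotient are similar, respectively, to

$$A_1=M_{11}+M_{12}X,\qquad A_2=M_{22}-XM_{12}.$$

By Anderson's inequality, $\|X\|$ is stochastically dominated by $s^{2/3}\|Z_{21}\|$. Also $\|\mathsf SX\|_F\le s\|Z_{21}\|_F$. Hence $Z'=(M-G)/s$ satisfies

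$$\mathbb E\|Z'\|_\tau^2\le\mathbb E\|Z\|_\tau^2+o_*(1).$$

The map $Z\mapsto Z'$ is holomorphic and changes only one block. It is generically at most $2^d$-to-one, because a preimage is determined by an invariant subspace. Its real Jacobian is $|\mathrm{Res}|^2/|\det\mathsf S_s|^2$, where $\mathrm{Res}$ is the product of the differences between the eigenvalues of $A_1$ and those of $A_2$. By change of variables, the relative entropy of $M$ with respect to $G+sZ$ satisfies

$$d^{-2}\,\mathrm{KL}\le2d^{-2}\big(\log|\det\mathsf S_s|-\mathbb E\log|\mathrm{Res}|\big)+o_*(1).\tag{5.2}$$

**Step 3: the Jacobian.** Schultz [17] proves that commuting operators have a joint Brown measure, given on product sets by the trace of the intersection of their Haagerup–Schultz projections. The Brown measure of a polynomial in these operators is the push-forward of the joint measure. For $c_1^{\mathrm{op}}\otimes1$ and $1\otimes c_2$, the joint measure is $\mu_1\otimes\mu_2$. Since $\mathsf S$ converges in $*$-moments to their difference, monotone convergence gives

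$$d^{-2}\log|\det\mathsf S_s|=\int U_{\mu_1}\,d\mu_2+o_*(1).\tag{5.3}$$

We claim that, uniformly for bounded $w$ and whenever $\|X\|\le3s^{2/3}$ and $\|Z_{12}\|\le3$,

$$\mathbb E_{Z_{ii}}U_{\mu_{A_i}}(w)\ge U_{\mu_i}(w)-o_*(1)\qquad(i=1,2).\tag{5.4}$$

Indeed, $w-c_1$ is a restriction of $w-c$, and $(w-c_2)^*$ is a restriction of $(w-c)^*$. Both therefore obey (2.2). So the number $m$ of singular values of $w-G_{ii}$ below $\sqrt s$ is at most $(2\sqrt s+o(1))d$.

Write $w-A_i=Y-sZ_{ii}$. Then $Y$ is independent of $Z_{ii}$ and lies within $O(s^{2/3})$ of $w-G_{ii}$. Work in singular bases of $Y$, and set to zero all entries of $Z_{ii}$ outside the last $m\times m$ block. By subharmonicity, this can only decrease $\mathbb E\log|\det|$. The large singular values of $Y$ contribute at least $d\,(U_{\mu_i}(w)-o_*(1))$. The remaining block contributes at least its centered Gaussian value, which is at least $m\log(s\sqrt{m/d})-O(m)=-o_*(1)d$. This proves (5.4).

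The norm bounds fail with exponentially small probability. Those events are negligible, since the same argument gives $\mathbb E\log|\det(Y-sZ_{ii})|\ge-O_s(d)$ for every $Y$.

The matrix $A_1$ is independent of $Z_{22}$. Applying (5.4) twice gives

$$d^{-2}\,\mathbb E\log|\mathrm{Res}|\ge\mathbb E\int U_{\mu_2}\,d\mu_{A_1}-o_*(1)=\int\mathbb E\,U_{\mu_{A_1}}\,d\mu_2-o_*(1)\ge\int U_{\mu_1}\,d\mu_2-o_*(1).$$

With (5.2) and (5.3), this shows $\mathrm{KL}=o_*(1)\,d^2$.

With high probability $\|A_2-G_{22}\|=O(s^{2/3})$, which gives $U_{\mu_{A_2}}\le U_{\mu_2}+o_*(1)$ on bounded sets. Together with (5.4), this shows that $\mu_{A_2}\to\mu_2$ in probability in the same double limit.

**Step 4: conclusion.** The entropy inequality and (5.1) give

$$\mathbb P(M\in\mathcal B)\le\frac{\mathrm{KL}+\log2}{\delta^2\eta^2d^2/4}=o_*(1).$$

The compression of $M$ to the orthogonal complement of the graph of $X$ has the eigenvalues of $A_2$. In a suitable orthonormal basis it is within $O(s^{2/3})$ of $G_{22}$. Hence $N(c_2)\le\Phi_0(\mu_2)$ for rational parameters, and by continuity for all $z,\eta,\epsilon$.

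For $|z|\le1$ and $\epsilon\le1$ we have $\int\max(|z-w|,\epsilon)^{-2}d\mu\le1+2\log(2/\epsilon)$. Since $\mu_2=\mu-\mu_1$,

$$\frac{N(c_2)}\eta\le\frac{3\epsilon^2}\eta+\frac{11\eta}{\epsilon^2}\exp\Big(-\int\frac{d\mu_1(w)}{\max(|z-w|,\epsilon)^2}\Big).$$

Since $\mu_1\le\mu$, it has a density, and $\mu_1$-almost every $z$ is a Lebesgue point where this density is positive. At such a point the integral diverges as $\epsilon\to0$. Take $\epsilon^2=\theta\eta$, let $\eta\to0$, and then let $\theta\to0$. ∎

### 5.2 Proof of Theorem 2.3

We first reduce the problem to constructing a rational function with small residues.

**Lemma 5.1.** *Let $\lambda_j$ be distinct eigenvalues of $H$, and let $f(z)=1+\sum_jc_j/(z-\lambda_j)$. There is $E$ of rank at most one with*

$$\det(z-H-E)=f(z)\det(z-H),\qquad \|E\|\le\Big|\sum_jc_j\Big|+\frac\pi2\sum_j|c_j| .$$

*Proof.* Discard zero residues and put $w_j=|c_j|/\sum_i|c_i|$. Let $r_j$ be unit eigenvectors, and let the unit vector $v$ maximize $\sum w_j\log|v^*r_j|$. Put $u=-\sum c_jr_j/(v^*r_j)$ and $E=uv^*$. Then $1-v^*(z-H)^{-1}u=f(z)$ and $v^*u=-\sum c_j$.

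For a unit vector $y\perp v$, let $\xi_j=y^*r_j/v^*r_j$. Maximality of $v$ gives

$$\sum w_j\log|1+\zeta\xi_j|\le\tfrac12\log(1+|\zeta|^2)\qquad(\zeta\in\mathbb C).$$

Averaging over $|\zeta|=s$ gives $\sum w_j\log^+(s|\xi_j|)\le\frac12\log(1+s^2)$. Integrating against $ds/s^2$ on $(0,\infty)$ gives $\sum w_j|\xi_j|\le\pi/2$. Thus $|y^*u|\le\frac\pi2\sum|c_j|$. ∎

The next lemma inserts new zeros and poles without changing the old residues.

**Lemma 5.2.** *Let $f=1+\sum c_\lambda/(z-\lambda)$ have its poles in $|z|>\rho$, where $\rho\le1$. Let $g$ be rational, with $g(\infty)=1$ and all zeros and poles in $|z|\le\rho-\gamma$, where $\gamma>0$. Put*

$$F=1+\sum\frac{c_\lambda}{g(\lambda)(z-\lambda)}.$$

*Then $Fg$ has residue $c_\lambda$ at each pole $\lambda$ of $f$, and $|F|\le\gamma^{-1}\max_{|w|=\rho}|f/g|$ on $|z|\le\rho-\gamma$.*

*Proof.* The function $f/g-F$ is holomorphic in $|w|>\rho-\gamma$ and vanishes at infinity. Hence, for $|z|\le\rho-\gamma$,

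$$F(z)=\frac1{2\pi i}\oint_{|w|=\rho}\frac{f(w)}{g(w)(w-z)}\,dw .\qquad∎$$

We will use a few rings of outer eigenvalues to make $f$ extremely small inside. Moving the remaining eigenvalues then costs almost nothing.

**The target factor.** Let $\Lambda$ be the given sample and $S=\Lambda\cap\{|z|\le t\}$. Choose a sample $S'$ of $\sigma$ with $|S'|=|S|$, and put

$$g_*(z)=\prod_{\zeta\in S'}(z-\zeta)\Big/\prod_{\lambda\in S}(z-\lambda).$$

By Lemma A.1 and $\sigma\preceq\mu_{[a,t]}$, the residues of $g_*$ have modulus at most $e^{O(d^{1-\beta})}$ for some $\beta\in(0,1)$. The same bound holds for $1/g_*$ on any fixed centered circle of radius in $(t,1)$. Take $\beta$ no larger than the exponent of the sample $\Lambda$.

**The rings.** Put $\theta=\beta/8$ and choose an integer $L$ with $1-8\theta\le L\theta/2\le1-7\theta$. Set

$$n=\lfloor d^\theta\rfloor,\quad \ell_k=\lfloor d^{k\theta/2}\rfloor,\quad \gamma=\frac{1-t}{4(L+2)},\quad \rho_k=1-4(k+1)\gamma .$$

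Then $\rho_{L+1}=t$. Let $\Gamma_k$ be the circle $|z|=\rho_k+2\gamma$.

For $0\le k\le L$, choose $\ell_k$ points of $\Lambda$ within $n^{-3}$ of each root of $z^n=\rho_k^n$. This is possible because a square of side $n^{-3}$ there contains at least $d^{1-6\theta}/4$ points. Let $g_k=\prod z/(z-\lambda)$ over the chosen points, and let $g_{L+1}=g_*$.

For $k\le L$, on both $\Gamma_k$ and $\Gamma_{k+1}$ we have

$$|g_k(z)|=|1-(\rho_k/z)^n|^{-\ell_k}\,e^{O(\ell_k/n^2)} .$$

So $|1/g_k|\le e^{O(\ell_k)}$ on $\Gamma_k$, and $|g_k|\le e^{-y_k}$ on $\Gamma_{k+1}$, where $y_k=\gamma n\ell_k$.

Distinct roots are $\Omega(1/n)$ apart, and the distances from one root to the others have product $n\rho_k^{n-1}$. Points chosen near the same root are at least $d^{-K}$ apart. The residues of $g_k$ therefore have modulus at most $e^{O(\ell_k\log d)}$. For $k=0$ the same computation gives the residue

$$c_\lambda=\frac\lambda n\big(1+O(1/n)\big).\tag{5.5}$$

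Let $x_k$ be a sufficiently large constant times $\ell_k\log d$ for $k\le L$, and times $d^{1-\beta}$ for $k=L+1$. Then $e^{x_k}$ bounds both the residues of $g_k$ and $|1/g_k|$ on $\Gamma_k$. Our choices give $x_k=o(y_{k-1})$ for $1\le k\le L+1$.

**Gluing.** Put $f_0=g_0$. Apply Lemma 5.2 on $\Gamma_k$ to $f_{k-1}$ and $g_k$, obtaining $f_k=F_kg_k$. Suppose inductively that $|f_{k-1}|\le e^{-y_{k-1}}$ on $\Gamma_k$. Then

$$|F_k|\le\gamma^{-1}e^{x_k-y_{k-1}}\le1\quad\text{on }|z|\le\rho_k+\gamma .$$

So the new residues have modulus at most $e^{-y_{k-1}/2}$, and the induction hypothesis passes to $f_k$ when $k\le L$.

The final function $f_{L+1}$ has the residues (5.5), together with at most $d$ others of size $e^{-\Omega(n)}$. Hence $\sum c_\lambda=o(1)$ and $\sum|c_\lambda|=\rho_0+o(1)$, where $\rho_0<1$. Lemma 5.1 gives $E$ with $\|E\|\le\pi/2$ for large $d$.

Finally, $F_{L+1}$ has no poles in $|z|\le t$, and the poles of $g_*$ are eigenvalues of $H$. So $\det(z-H-E)=F_{L+1}\,g_*\det(z-H)$ vanishes on $S'$. ∎

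## 6. Summary

For the complex Ginibre ensemble, we have found all limiting ESDs produced by negligible perturbations, and the query cost of each to leading order. Rank two and the Arnoldi method are always enough, and the adjoint gives no gain at leading order.

The lower bound is asymptotic and gives no rate. It uses the complex Gaussian law, and we have not proved it for real or non-Gaussian entries. In the paired model we determine how much mass can be moved, but not the full set of attainable laws.

## Appendix A. Technical Lemmas

**Lemma A.1.**

1. *If $\Lambda$ is a sample of $\sigma$, its intersection with a fixed disk or annulus is a sample of the restriction of $\sigma$. Moreover, for some $\beta'>0$ and uniformly in $|z|\le2$,*
$$\sum_{\lambda\in\Lambda}\log\max(|z-\lambda|,d^{-K})=dU_\sigma(z)+O(d^{1-\beta'}).$$
2. *A nonzero measure $\sigma$ on the unit disk with bounded density has samples in its support of any prescribed size $d\sigma(\mathbb C)+O(d^{1-\beta})$, where $\beta>0$.*
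3. *With probability tending to one, the Ginibre spectrum is a sample of $\mu$, with $K=2$ and a fixed $\beta$.*

*Proof.* For 1, use a grid of mesh $h=d^{-\beta/4}$. The counting errors in its squares total $O(d^{1-\beta/2})$. The squares that meet a fixed circle, or lie within $\sqrt h$ of $z$, have mass $O(h)$. The kernel is $O(\log d)$, and it oscillates by $O(\sqrt h)$ on each square farther than $\sqrt h$ from $z$. Both claims follow.

For 2, take independent points from the normalized measure. The expected number of pairs within $d^{-2}$ is $O(d^{-2})$, and Hoeffding's inequality on a grid controls the rectangles.

For 3, the spectrum is determinantal. Its intensity is at most $d/\pi$ and within $O(\sqrt d)$ of $d\cdot\mu$ in $L^1$ [12]. So the same pair bound holds, and every count has variance at most $d$. Apply Chebyshev's inequality to the rectangles of a grid of mesh $d^{-1/10}$. ∎

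**Lemma A.2.** *Let $A=A_0+Q'\tilde GQ$, where $A_0$ is deterministic, $Q,Q'$ are deterministic orthogonal projections, and $\tilde G$ is Ginibre. For $z\notin\operatorname{spec}A_0$,*

$$\mathbb E\,\tau|Q(z-A)^{-1}Q'|^{1/4}\le4 .$$

*Proof.* Take a reduced singular value decomposition $Q(z-A_0)^{-1}Q'=U\Sigma W^*$. The resolvent identity gives

$$Q(z-A)^{-1}Q'=UY^{-1}W^*,\qquad Y=\Sigma^{-1}-W^*\tilde GU .$$

Thus $Y$ is a shifted square Gaussian matrix. Let $n(x)$ count its singular values that are at most $x$, where $0<x\le1$.

Delete $i=\lceil xd\rceil$ columns of $Y$. Each remaining column, if any, has $\mathbb E\,\mathrm{dist}^{-2}\le d/i$, where the distance is to the span of the others. The identity $\sum\sigma_j^{-2}=\sum\mathrm{dist}_j^{-2}$ and interlacing give

$$\mathbb E\,n(x)\le i+x^2d^2/i\le2xd+1 .$$

With no columns deleted, the same identity gives $\mathbb P(n(x)>0)\le d^3x^2$. Together these bounds yield $\mathbb E\,n(x)/d\le3\sqrt x$. The expectation in the lemma is therefore at most $1+\int_1^\infty3u^{-2}\,du=4$. ∎
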